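# Stabilising $k$-Prize Weighted Voting Games with Additive Tie-Breaking at Sublinear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-prize weighted voting game, coalitions are ranked by weight and paid by rank, and the core is often empty. We show that this instability is cheap to remove when ties are broken additively (for example, lexicographically) and the first prize $p_1$ is a small part of the total prize money $P$. First, any prize vector can be raised, and extended by further prizes, so that the core for pessimistic single-coalition deviations is non-empty for every number of players and all weights. The relative cost tends to zero with $p_1/P$. Second, if the prizes are left unchanged, a subsidy of $O(p_1\log^2(2+P/p_1))$ removes all such deviations. Third, if a deviating coalition expects no reaction from the other players, a subsidy of $O(\sqrt{p_1P})$ suffices, and this order is optimal. Finally, with arbitrary tie-breaking, or with collusion between coalitions, the cost can be a constant fraction of $P$.

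## 1 Introduction

In a classical weighted voting game, a coalition wins by reaching a fixed quota. Lee et al. [13] replaced the quota by a competition. In their *$k$-prize weighted voting games* ($k$-WVGs), the heaviest coalition takes the first prize, the next takes the second, and so on. The value of a coalition therefore depends on how everyone else is organised.

Their results suggest that stability is exceptional. The core can be empty with three players. With $k$ equal prizes, it is empty unless $k$ players can each secure a prize alone. Lee et al. ask whether prizes can be designed to produce stable outcomes for given players, and what happens if deviators are less pessimistic about the response of the others.

A designer usually has a prize vector in mind already, so we ask how much must be added to it to obtain stability. Let $p_1$ be the first prize and $P$ the sum of the prizes, and suppose that ties are broken additively. Our main result (Theorem 4.5) is that, for an absolute constant $a>0$, **adding an $O((p_1/P)^a)$ fraction of the budget to any prize vector makes the core non-empty for all populations at once.** Here the core is taken with respect to pessimistic single-coalition deviations. Stability is exact, no money passes between coalitions, and the designer need not know the weights or the number of players. Part of the extra money funds further prizes, which is unavoidable.

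We also bound the subsidy that stabilises a known game whose prizes cannot be changed. Table 1 shows the bounds for equal prizes. The upper bounds are proved for all prize vectors and do not depend on the number of players.

| Instrument | Deviators | Upper bound | Lower bound |
|---|---|---|---|
| Raised and added prizes | one coalition, pessimistic | $O(k^{1-a})$ | $\Omega(\sqrt{\log k/\log\log k})$ |
| Subsidy | one coalition, pessimistic | $O(\log^2k)$ | $\Omega(\sqrt{\log k/\log\log k})$ |
| Subsidy | one coalition, expecting no reaction | $O(\sqrt k)$ | $\Omega(\sqrt k)$ |
| Either | several coalitions, pessimistic | – | $k/30$ |

*Table 1: Worst-case cost of stabilising $k$ unit prizes under additive tie-breaking. Lower bounds hold for infinitely many $k$. The first two use a theorem from [17].*

The proofs treat the game as a market in which each player has a price and the weight needed for each rank is determined in equilibrium. The market clears with fractional coalitions, which we round to a partition. Rounding alone gives only approximate stability. To obtain exact stability without a subsidy, we show that the residual players can push a deviator down the ranking by merging some of their coalitions. If the prizes decrease at a controlled rate, this loss outweighs the rounding error.

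Section 2 fixes the model, and Section 3 develops prices and rounding. Section 4 treats prize design and Section 5 treats subsidies. Section 6 shows why our assumptions are needed. We discuss earlier work in Section 7 and open questions in Section 8.

## 2 Preliminaries

**Definition 2.1 (Game and outcome [13]).** A $k$-WVG consists of players $N=\{1,\dots,n\}$, positive weights $w_i$, prizes $p_1\ge\dots\ge p_k>0$ with $k\le n$, and a strict total order $\succ$ on $2^N$ that refines the order by total weight. We say that $A$ *beats* $B$ if $A\succ B$. The $j$-th coalition $C$ of a partition $\pi$ wins $v(C,\pi)=p_j$, where $p_j=0$ for $j>k$. An *outcome* is a pair $(\pi,\vec x)$ with $\vec x\ge0$ and $x(C)=v(C,\pi)$ for all $C\in\pi$.

Here $x(C)=\sum_{i\in C}x_i$, and likewise for other vectors. Prizes remain unclaimed if there are too few coalitions. We write $[i]=\{1,\dots,i\}$, $P=\sum_jp_j$ and $\Delta_j=p_j-p_{j+1}$, so that
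$$\sum_j\Delta_j=p_1,\qquad \sum_j j\Delta_j=P.$$
Logarithms are natural, and all implied constants are absolute.

For a non-empty set $S$, let $r(S)$ be its worst rank over all partitions containing it. Thus $r(S)-1$ is the largest number of disjoint subsets of $N\setminus S$ that beat $S$. If the residual players instead stay in their coalitions under $\pi$, then $S$ has rank
$$r_\pi(S)=1+|\{C\in\pi: C\setminus S\succ S\}|.$$

**Definition 2.2 (Deviations).** Consider a partition $\pi$ and payoffs $\vec x$.

- A *single-coalition deviation* (SCD) is a set $S$ with $x(S)<p_{r(S)}$.
- A *$\delta$-deviation* is a set $S$ with $x(S)<p_{r_\pi(S)}$.
- A *multi-coalition deviation* (MCD) is a non-empty collection of disjoint sets such that, in every partition containing them all, each wins more than its current payoff.

The pair $(\pi,\vec x)$ is *$\theta$-stable* if it admits no deviation of type $\theta$. The *$\theta$-core* is the set of $\theta$-stable outcomes.

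SCDs and MCDs are from [13], and $\delta$-deviations follow Hart and Kurz [9]. Every SCD is both a $\delta$-deviation and an MCD.

**Definition 2.3 (Cost of stability, after [2]).** A *subsidised outcome* is a pair $(\pi,\vec x)$ with $\vec x\ge 0$ and $x(C)\ge v(C,\pi)$ for all $C\in\pi$. Its *subsidy* is $x(N)-\sum_{C\in\pi}v(C,\pi)$. For a game $G$, $\mathrm{CoS}_\theta(G)$ is the infimum of the subsidies of its $\theta$-stable subsidised outcomes.

**Definition 2.4 (Additive tie-breaking).** Tie-breaking is *additive* if there is a vector $\vec b\in\mathbb R^n$ such that, for distinct sets of equal weight, $A\succ B$ if and only if $b(A)>b(B)$.

This covers games without ties, and lexicographic tie-breaking ($b_i=2^{-i}$).

**Remark 2.5 (Generic weights).** A game depends on its weights only through $\succ$. Under additive tie-breaking, we may add a small multiple of $\vec b$ to $\vec w$ and then perturb the result, without changing $\succ$, so that the weights become linearly independent over $\mathbb Q$. In Section 3 and in all proofs of upper bounds, we therefore assume that distinct multisets of players have distinct weights, and that $w_1>\dots>w_n>0$.

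## 3 Prices and Rounding

**Definition 3.1 (Patterns and packings).** A *pattern* is a non-empty multiset $M$ of players with $w(M)\le2w(N)$. A *family* $z$ gives each pattern a *mass* $z_M\ge0$, and *uses* $M$ if $z_M>0$. The *load* of player $i$ is $\lambda_i=\sum_Mz_MM(i)$, where $M(i)$ is the multiplicity of $i$. A *packing* is a family whose loads are all at most $1$.

Sums over multisets count multiplicities, and $+$ denotes multiset addition. For a family, $Z(t)$ is the total mass of patterns of weight at least $t$. For a collection of disjoint sets, $K(t)$ is the number of sets of weight at least $t$. Every packing satisfies $z_M\le1$ and $Z(w(N))\le1$.

**Lemma 3.2 (Prices).** *For each pattern $M$, let $V_M$ be a continuous non-negative function on packings. There are a packing $z$ and prices $\vec y\ge0$ such that $y(M)\ge V_M(z)$ for all $M$, with equality if $M$ is used, and $\lambda_i=1$ whenever $y_i>0$. In particular, $y(N)=\sum_Mz_MV_M(z)$.*

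*Proof.* Map $z$ to the set of packings $z'$ that maximise $\sum_Mz'_MV_M(z)$. The packings form a compact polytope, and this map has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $z$. Take an optimal dual solution $\vec y$ of the linear program at $z$, and apply complementary slackness. ∎

The next lemma is an instance of the rounding principle of Budish et al. [4].

**Lemma 3.3 (Sharing).** *Let $\lambda^1,\dots,\lambda^m$ be non-negative vectors that sum to $(1,\dots,1)$. Then $N$ can be divided into possibly empty sets $Q_1,\dots,Q_m$ such that $\lambda^g_i>0$ for all $i\in Q_g$, and*
$$\big|\,|Q_g\cap[i]|-\lambda^g([i])\,\big|<1\qquad\text{for all }g,i.$$

*Proof.* Consider the non-negative arrays that vanish wherever $(\lambda^g_i)$ does, sum to $1$ for each player, and have each prefix sum between the floor and ceiling of $\lambda^g([i])$. These constraints form two laminar families, so their matrix is totally unimodular. The polytope is non-empty, and hence has an integral point. ∎

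We now round a family for all weight thresholds simultaneously. The proof adapts the iterated grouping of Karmarkar and Karp [11]. As in [5], large and small players are separated by their position in the weight order.

**Lemma 3.4 (Rounding).** *Let $L\ge3$ be an integer, and let $z$ be a family of total mass at most $L$ with loads $\lambda$. Suppose that $Q\subseteq N$ and $c\in N$ satisfy:*

1. *$|Q\cap[c]|\le2L^2$, and either $c=n$ or $|Q\cap[c]|\ge L^2$;*
2. *$\lambda([i])\le|Q\cap[i]|+1$ for all $i\le c$;*
3. *$\sum_{i>c}\lambda_iw_i\le w(Q\setminus[c])+2w_c$.*

*Then $Q$ contains disjoint sets with $K(t)\ge Z(t)-O(\log^2L)$ for all $t>0$. A suitable $c$ exists whenever $\big||Q\cap[i]|-\lambda([i])\big|<1$ for all $i$.*

*Proof.* For the last statement, let $c$ be the $L^2$-th member of $Q$, or $n$ if there is none. Condition 3 follows by summation by parts.

Call the players in $[c]$ *large* and the others *small*. In this proof, multisets may have any weight. We transform $z$ without increasing its total mass, its total weight of small players, or the load of any prefix $[i]$ with $i\le c$.

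*One round.* Suppose that the current family has mass $m\ge m_0:=48\log L$ and loads $\mu$. Note that $\mu([c])\le2L^2+1\le L^3$. Put $\xi=m_0/m$.

Delete all multisets containing a large player $i$ with $\mu([i])<1$. Their mass is less than $1$. Group the other large players by the value of $\lfloor\log_{1+\xi}\mu([i])\rfloor$, which gives at most $1+m/8$ groups. In every multiset, replace each large player by the heaviest member of its group. Then divide all masses by $1+\xi$. No prefix load increases, because $\mu([i])$ varies by a factor of less than $1+\xi$ within a group. Each $Z(t)$ falls by at most $1+m_0$.

Next, sort the multisets by weight and cut the family into consecutive layers of mass $8$, the last possibly smaller. A multiset that lies in several layers is treated as several copies. Fix the mass of each layer, the load of the heaviest member of each group, and the total weight of small players. These are at most $3+m/4\le m/2$ linear equations in the masses, so they have a non-negative solution with at most $m/2$ non-zero entries. Passing to this solution changes $Z(t)$ by at most $8$, since at most one layer straddles $t$. Set aside the integer parts of the masses. The fractional parts have mass at most $m/2$ and enter the next round.

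After $O(\log L)$ rounds the remaining mass is below $m_0$, and we discard it. We have set aside a list of at most $L$ multisets, and have lost $O(\log^2L)$ at every threshold.

*Assigning large players.* Call each occurrence of a large player in the list a *slot*. Delete a multiset containing a heaviest slot. By condition 2, each prefix $[i]$ with $i\le c$ now accounts for at most $|Q\cap[i]|$ slots. Also delete the three multisets with the most slots (or all, if fewer remain). This leaves at most $(1-3/L)|Q\cap[c]|$ slots. Fill them in decreasing order of weight with the members of $Q\cap[c]$, taken in the same order. No slot loses weight. If $c=n$, we are done. Otherwise, at least $3L$ large members of $Q$ are still free.

*Assigning small players.* Represent the small members of $Q$ by consecutive half-open intervals starting at $0$, with lengths equal to their weights. Do the same for the small parts of the multisets. Give each small player to the multiset whose interval contains the player's left endpoint. A multiset falls short by at most $w_c$ because of a player that starts before its interval, and by at most a further $2w_c$ by condition 3. Three free large players make up the difference. ∎

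**Corollary 3.5.** *For every packing there is a partition of $N$ with $Z(t)\le K(t)+O(\log^2(K(t)+2))$ for all $t>0$.*

*Proof.* Sort the patterns from heaviest to lightest, and cut the packing into consecutive families of masses $L_g=2^{2^g}$, $g\ge1$, the last possibly smaller. Apply Lemma 3.3 to their loads and the unused load. Apply Lemma 3.4 to each family, and make the remaining players singletons.

A family $g>1$ contributes to $Z(t)$ only if $L_{g-1}\le Z(t)$. The relevant losses $O(4^g)$ therefore sum to $O(\log^2(Z(t)+2))$. This implies $Z(t)=O(K(t)+1)$, and the claim follows. ∎

## 4 Designing Stable Prizes

We first identify a class of prize vectors that are stable for all weights. We then show that this class approximates every vector without a dominant prize.

**Definition 4.1 (Regular prizes).** Let $0<\varepsilon\le1/2$ and $h\ge1$. A positive sequence $(p_j)$ is *$(\varepsilon,h)$-regular* if
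$$\Big(\frac{h+i}{h+j}\Big)^{1/\varepsilon}\le\frac{p_j}{p_i}\le\Big(\frac{h+i}{h+j}\Big)^{\varepsilon}\qquad\text{for all }i<j.$$

Until the end of the proof of Theorem 4.4, fix a game with additive tie-breaking, $n$ players and $n$ prizes that are $(\varepsilon,h)$-regular. Assume $h\ge\varepsilon^{-c_0}$ for a large absolute constant $c_0$. Replacing $\varepsilon$ by $\varepsilon^{10}$ preserves regularity and only rescales $c_0$, so we may assume $\varepsilon\le1/1000$.

Define $F(h+j)=p_j$. Extend $F$ to $(0,\infty)$ by making $\log F$ piecewise linear in $\log u$, with slope $-1$ outside $[h+1,h+n]$. Then $F$ is a decreasing bijection of $(0,\infty)$, and
$$e^{-s/\varepsilon}F(u)\le F(e^su)\le e^{-\varepsilon s}F(u)\qquad(s\ge0).\tag{1}$$
The same inequalities hold for $F^{-1}$. Put
$$\beta=e^{-\varepsilon^8},\qquad\gamma=\varepsilon^{10},\qquad\tau=h^{-1/12},\qquad\eta=\tau^3.$$

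We write $A\lesssim B$ if $A\le\exp(\varepsilon^{-O(1)}\tau)B$, and $A\approx B$ if this holds in both directions. By (1), both $F$ and $F^{-1}$ reverse $\lesssim$. Only boundedly many such estimates are ever chained. We may thus choose $c_0$ so that every hidden factor is at most $\exp(\varepsilon^{20})$.

**The market:** For a packing, let $U(t)=h+\max\{1,Z(t)\}$, which is non-increasing in $t$. Call a pattern *composite* if it has at least two members, counted with multiplicity. Apply Lemma 3.2 with
$$V_M=\begin{cases}F(U(w(M)))&\text{if $M$ is a singleton},\\ \beta F(U(w(M)))&\text{if $M$ is composite},\end{cases}$$
and fix the resulting $z$, $\vec y$ and $U$. All prices are positive, so all loads equal $1$. The discount $\beta$ leaves composite coalitions a margin for rounding errors.

We shall twice use the following observation. If every member of a multiset has less than a third of its weight, then the multiset splits into two parts that each have at least a third of its weight.

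**Lemma 4.2.** *Every non-empty multiset $M$ satisfies*
$$y(M)\ge\beta F(U(w(M))),\quad\text{and hence}\quad U(w(M))\ge e^{-\varepsilon^7}F^{-1}(y(M)).\tag{2}$$
*Every player $i$ satisfies*
$$y_i=F(U(w_i)).\tag{3}$$
*If a composite pattern of weight $t$ is used, then*
$$U(t/3)\ge(1+1000\gamma)\,U(t).\tag{4}$$

*Proof.* For patterns, (2) follows from Lemma 3.2 and (1). A heavier multiset contains a pattern of weight greater than $w(N)$, and $U$ equals $h+1$ at both weights. This proves (2).

For (3), we already have $y_i\ge F(U(w_i))$. Take a used pattern $M'$ containing $i$. If $M'=\{i\}$, equality holds. Otherwise, let $M$ be the lightest used pattern of weight at least $w_i$. Then $U(w(M))=U(w_i)$, so $y(M)\le F(U(w_i))$. Replace one copy of $i$ in $M'$ by $M$. The weight does not fall, so by (2) the new price is at least $\beta F(U(w(M')))=y(M')$. Hence $y_i\le y(M)$, which proves (3).

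For (4), the pattern has price $\beta F(U(t))$. If it has a member of weight at least $t/3$, then (3) gives $F(U(t/3))\le\beta F(U(t))$. Otherwise it splits into two parts of weight at least $t/3$, and (2) gives the stronger bound $F(U(t/3))\le F(U(t))/2$. By (1), $U(t/3)\ge e^{\varepsilon^9}U(t)$. ∎

**The partition:** Call a player $i$ *crowded* if $U(w_i/3)\ge(1+4\gamma)U(w_i)$. Many coalitions lie just below such a player and can merge to overtake it. A crowded player can therefore be paid slightly less than its price.

**Lemma 4.3.** *There is a partition $\pi$ of $N$ with*
$$h+K(t)\approx U(t)\qquad\text{for all }t>0,\tag{5}$$
*in which every coalition $C$ is of one of the following kinds:*

- *(a) $C$ is a singleton;*
- *(b) $y(C)\lesssim\beta F(U(w(C)))$;*
- *(c) $y(C)\lesssim y_i$ for some crowded player $i\in C$.*

*Proof.* Let $u_\ell=he^{\eta\ell}$ for $\ell\ge0$. *Band* $\ell$ consists of the used composite patterns with $u_\ell\le U(w(M))<u_{\ell+1}$. Since $z_M\le1$, the patterns with $U(w(M))$ in an interval of length $d$ have mass at most $d+2$. So band $\ell$ has mass $m_\ell=O(\eta u_\ell)$.

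For a non-empty band, let $t_\ell$ be its least weight, and put $v_\ell=\beta F(U(t_\ell))$. Its patterns have price at most $e^{\eta/\varepsilon}v_\ell$. By (2), every set of weight at least $t_\ell$ has price at least $v_\ell$.

*Forming teams.* Apply Lemma 3.3 to the loads of the singleton patterns and of the bands, obtaining sets $Q_*$ and $Q_\ell$. By (3), $y_i$ is non-increasing in $i$, so summation by parts gives
$$y(Q_\ell)\le(m_\ell+1)e^{\eta/\varepsilon}v_\ell.$$
Apply Lemma 3.4 to band $\ell$ and $Q_\ell$, with $L=\lceil u_\ell\rceil$. Note that $\log^2u_\ell=O(\sqrt{u_\ell})=O(\eta^2u_\ell)$. After discarding any surplus, we obtain between $m_\ell-O(\eta^2u_\ell)$ and $m_\ell$ disjoint *teams* in $Q_\ell$, each of weight at least $t_\ell$.

Each team costs at least $v_\ell$. Moreover, $y(Q_\ell)$ exceeds $v_\ell$ times the number of teams by only $O(\eta^2u_\ell v_\ell/\varepsilon)$. Dissolve the teams that cost more than $(1+\tau)v_\ell$. The members of $Q_\ell$ outside the surviving teams then have total price $O(\eta^2u_\ell v_\ell/(\varepsilon\tau))$.

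Among these players, those of price above $\tau v_\ell$ become *extra singletons*. Pack the others greedily into *bundles* of price at most $2\tau v_\ell$, all but at most one of price at least $\tau v_\ell$. Since $\eta=\tau^3$, the shortfall of teams relative to $m_\ell$, the number of extra singletons and the number of bundles are all $O(\tau\eta u_\ell/\varepsilon)$. Summing a geometric series shows that, for every $u$,
$$\text{these three quantities total }O(\tau u/\varepsilon)\text{ over the bands with }u_\ell\le u.\tag{6}$$

*Counting.* Let $\pi_0$ consist of the members of $Q_*$ as singletons, the extra singletons and the surviving teams. The teams are of kind (b). We check (5) for $\pi_0$ at a threshold $t$.

- The members of $Q_*$ match the contribution of the singleton patterns to $Z(t)$ to within $1$.
- An extra singleton of band $\ell$ belongs to a pattern of that band. It can therefore have weight at least $t$ only if $u_\ell\le U(t)$, and (6) applies.
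- If $u_{\ell+1}\le U(t)$, then all patterns and teams of band $\ell$ are heavier than $t$, and (6) applies again.
- If any other band has a pattern or team of weight at least $t$, then (2) gives $\beta F(U(t))\lesssim v_\ell\le\beta F(u_\ell)$. Hence $u_\ell\approx U(t)$. Such bands have total mass at most $\varepsilon^{-O(1)}\tau U(t)$, and at most that many teams.

Thus (5) holds for $\pi_0$.

*Placing the bundles.* Process the bands in increasing order. For band $\ell$, put $u=U(t_\ell)$. Consider the members of $\pi_0$ whose rank $j$ in $\pi_0$ satisfies
$$(1+\gamma)u\le h+j\le(1+2\gamma)u.$$
All these ranks exist, by (4) and by (5) for $\pi_0$. There are at least $\gamma u-1$ of them. By (6), this exceeds the number of bundles in bands up to $\ell$. We can therefore attach each bundle of band $\ell$ to such a member $H$, using no member twice.

By (5) for $\pi_0$, we have $u<U(w(H))\le(1+3\gamma)u$. It follows that $w(H)<t_\ell$ and $v_\ell/2\le y(H)\le F(u)$. The bundle thus raises the price of $H$ by a factor of at most $1+4\tau$. If $H$ is a team, the enlarged coalition is still of kind (b). If $H=\{i\}$, then by (4),
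$$U(w_i/3)\ge U(t_\ell/3)\ge(1+1000\gamma)u\ge(1+4\gamma)U(w_i),$$
so the enlarged coalition is of kind (c).

Finally, the enlarged coalition has price $\lesssim F(u)$. If its weight is at least $t$, then (2) gives $U(t)\ge u_\ell/2$. By (6), placing all bundles changes $K(t)$ by $O(\tau U(t)/\varepsilon)$, so (5) is preserved. ∎

**Theorem 4.4 (Stability of regular prizes).** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1/2$ and $h\ge\varepsilon^{-c_0}$. Every game with additive tie-breaking, $n$ players and an $(\varepsilon,h)$-regular vector of $n$ prizes has a non-empty SCD-core.*

*Proof.* Take $\pi$ from Lemma 4.3. Let $d_i=\lfloor\gamma U(w_i)\rfloor$ if $i$ is crowded and $d_i=0$ otherwise. Define
$$x_i=F(h+K(w_i)+d_i).$$
By (1), (3) and (5),
$$e^{-\varepsilon^9}y_i\lesssim x_i\lesssim y_i\quad\text{for all }i,\qquad x_i\lesssim e^{-\varepsilon^{11}/2}y_i\quad\text{for crowded }i.\tag{7}$$

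We first check that each coalition can afford these payoffs. Let $C\in\pi$ have rank $j=K(w(C))$, so that $p_j\approx F(U(w(C)))$.

- For kind (a), $x(C)\le p_j$ by definition.
- For kind (b), $x(C)\lesssim\beta p_j$.
- For kind (c), $x(C)\lesssim x_i\lesssim e^{-\varepsilon^{11}/2}p_j$, since $y_i\le F(U(w(C)))$.

Thus $x(C)\le p_j$ in every case. Distributing the rest of each prize within its coalition gives an outcome and creates no new SCD. It remains to show that $x(S)\ge F(h+r(S))$ for every non-empty set $S$. Let $i$ be the heaviest member of $S$, and let $A=S\setminus\{i\}$.

*Case 1: $y(A)\ge\varepsilon^3y_i$.* Put $g=F^{-1}(y(S))$. There is a set $B\subseteq S$ with $w(B)\ge w(S)/3$ and $y(B)\le y(S)/(1+\varepsilon^3)$. Indeed, if $w_i\ge w(S)/3$, take $B=\{i\}$. Otherwise, split $S$ into two parts of weight at least $w(S)/3$ and take the cheaper one. Applying (2) and (5) to $B$ gives
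$$h+K(w(S)/3)\gtrsim e^{-\varepsilon^7}(1+\varepsilon^3)^\varepsilon g\ge(1+\varepsilon^4/2)\,g.\tag{8}$$

Call $C\in\pi$ *intact* if $y(C\cap S)\le\tau y(S)$ and $w(C\cap S)\le\tau w(S)$. All but at most $2/\tau$ coalitions are intact. Let $D$ be the heaviest set $C\cap S$ with $C$ intact, or the empty set if there is none. Put $t=w(S)+w(D)$. The multiset $S+D$ has price at most $(1+\tau)y(S)$, so
$$h+K(t)\gtrsim e^{-\varepsilon^7}g.\tag{9}$$

An intact coalition of weight at least $t$ still beats $S$ after the members of $S$ have left. An intact coalition of weight at least $w(S)/3$ retains more than $w(S)/4$, so any four of these can merge and beat $S$. Hence
$$r(S)\ge K(t)+\tfrac14\big(K(w(S)/3)-K(t)\big)-2/\tau.$$
Since $2/\tau\le\tau h$, (8) and (9) give
$$h+r(S)\gtrsim\Big(\tfrac34e^{-\varepsilon^7}+\tfrac14(1+\varepsilon^4/2)\Big)g\ge(1+\varepsilon^4/10)\,g.$$
On the other hand, (7) gives $F^{-1}(x(S))\lesssim e^{\varepsilon^8}g$. So $h+r(S)\ge F^{-1}(x(S))$, as required.

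*Case 2: $y(A)<\varepsilon^3y_i$.* We show that $r(S)\ge K(w_i)+d_i$, which implies $x(S)\ge x_i\ge F(h+r(S))$. Put $u=U(w_i)=F^{-1}(y_i)$.

Exactly $K(w_i)-1$ coalitions avoid $i$ and have weight at least $w_i$. If $i$ is crowded, then by (5) the $3d_i$ coalitions that follow rank $K(w_i)$ exist and have weight at least $w_i/3$. Merge them in threes. In either case we obtain $K(w_i)+d_i-1$ disjoint sets that avoid $i$ and have weight at least $w_i$. Call them *rivals*. If $A$ is empty, we are done.

Otherwise, call a rival *weak* if it is lighter than $w_i+2w(A)$. The multiset $\{i\}+A+A$ costs at most $(1+2\varepsilon^3)y_i$. By (2) and (5),
$$h+K(w_i+2w(A))\ge(1-3\varepsilon^2)u.$$
So the number of weak rivals is at most $K(w_i)-K(w_i+2w(A))+d_i\le4\varepsilon^2u$.

The multiset $A+A$ costs at most $y_i/e$, so in the same way $h+K(2w(A))\ge(1+\varepsilon/2)u$. Beyond the first $K(w_i)+3d_i$ coalitions, there are therefore at least $(\varepsilon/2-4\gamma)u\ge4\varepsilon^2u$ coalitions of weight at least $2w(A)$. None contains $i$. Add a different one to each weak rival.

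Every rival now has weight at least $w_i+2w(A)$, and loses at most $w(A)$ when the members of $S$ leave. Hence all rivals beat $S$. ∎

**Theorem 4.5 (Stabilising an arbitrary prize vector).** *There is an absolute constant $a>0$ such that, for every prize vector $\vec p$, there is a decreasing infinite sequence of positive rationals $p'_1,p'_2,\dots$ with the following properties:*

1. *$p'_j\ge p_j$ for all $j$;*
2. *$\sum_{j\ge1}p'_j\le\big(1+O((p_1/P)^a)\big)P$;*
3. *for every $n$, every $n$-player game with additive tie-breaking and prizes $(p'_1,\dots,p'_n)$ has a non-empty SCD-core.*

*Proof.* Let $a=1/c_0$, $\varepsilon=\min\{1/2,(p_1/P)^a\}$ and $h=(\varepsilon/2)^{-c_0}$, so that $hp_1=O(P)$. With $g(s)=\min\{s^{-\varepsilon},s^{-1/\varepsilon}\}$, define
$$p'_j=\sum_{i=1}^k\Delta_i\,g\Big(\frac{h+j}{h+i}\Big).$$
Since $g(s)\ge1$ for $s\le1$, we have $p'_j\ge\sum_{i\ge j}\Delta_i=p_j$. Each non-zero summand is $(\varepsilon,h)$-regular as a sequence in $j$, and hence so is the sum.

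The function $g$ is decreasing, with $\int_0^\infty g=(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Therefore
$$\sum_{j\ge1}g\Big(\frac{h+j}{h+i}\Big)\le\int_h^\infty g\Big(\frac u{h+i}\Big)\,du\le(1+4\varepsilon)(h+i)-h.$$
Multiplying by $\Delta_i$ and summing gives $\sum_jp'_j\le P+4\varepsilon(P+hp_1)=(1+O(\varepsilon))P$.

Regularity need only be checked on consecutive terms, and the inequalities for $(\varepsilon/2,h)$-regularity hold strictly. We can thus round every term up to a rational, at total cost at most $\varepsilon P$, and retain $(\varepsilon/2,h)$-regularity. Theorem 4.4 now applies to every initial segment. ∎

## 5 The Cost of Stability

We now keep the prizes fixed and allow a subsidy that depends on the weights. No regularity is assumed.

**Upper bounds:** Both upper bounds use the same construction. Let $\varphi(j)=j+c_1\log^2(j+2)$. Choose the absolute constant $c_1$ so large that Corollary 3.5 gives $Z(t)\le\varphi(K(t))$, and that the loss in Lemma 3.4 with $L=\lceil\varphi(j)\rceil+1$ is at most $\varphi(j)-j$. The latter is possible because $\log L=O(\log c_1+\log(j+2))$.

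For an integer $s\ge0$, define the continuous function
$$f_s(u)=\sum_j\Delta_j\min\big\{1,\max\{0,\ \varphi(j+s)+1-u\}\big\}.$$
It satisfies $f_s(u)\ge p_j$ whenever $u\le\varphi(j+s)$. We shall apply Lemma 3.2 with values $V_M\ge f_s(Z(w(M)))$, and then take the partition $\pi$ from Corollary 3.5. For every pattern $M$ and every $j\ge1$, this ensures that
$$K(w(M))\le j+s\quad\Longrightarrow\quad y(M)\ge p_j.\tag{10}$$
In particular, $(\pi,\vec y)$ is a subsidised outcome.

Let $m=|\pi|$. The packing has total mass at most $\varphi(m)$, and the prizes won under $\pi$ sum to $\sum_j\Delta_j\min\{j,m\}$. Let $\mathcal H_j$ be the set of used patterns with $Z(w(M))\le\varphi(j+s)+1$. These are the heaviest used patterns, and their mass is at most $\varphi(j+s)+1$.

**Theorem 5.1 (Pessimistic deviators).** *Every $k$-WVG $G$ with additive tie-breaking satisfies*
$$\mathrm{CoS}_{\mathrm{SCD}}(G)=O\big(p_1\log^2(2+P/p_1)\big).$$

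*Proof.* Take $s=0$. Let $V_M=\max\{f_0(Z(w(M))),\,p_{r(M)}\}$ if $M$ is a set, and $V_M=f_0(Z(w(M)))$ otherwise. Then $(\pi,\vec y)$ is SCD-stable.

Let $\mathcal B_j$ consist of the used sets $S\notin\mathcal H_j$ with $r(S)\le j$. We claim that its mass $b$ is $O(\log(j+2))$. Assume $b>0$. Then $\mathcal H_j$ has mass greater than $\varphi(j)$, since no pattern has mass above $1$. Put $L=\lceil\varphi(j)\rceil+1$ and $c=\min\{n,2L^2\}$, and let $\mu$ be the loads of $\mathcal B_j$.

Draw $S\in\mathcal B_j$ with probability $z_S/b$, so that $\Pr(i\in S)=\mu_i/b$. For each integer $d\ge0$ with $2^d\le2L^2$, let $I_d$ be the longest prefix of $[c]$ with $\mu(I_d)<2^{d+1}$. By Markov's inequality,
$$\Pr\big(|S\cap I_d|\ge2^{d-1}\big)\le\frac4b,\qquad\Pr\Big(w(S\setminus[c])>\sum_{i>c}\mu_iw_i\Big)\le\frac1b.$$
If $b$ exceeds a sufficiently large multiple of $\log L$, some $S$ avoids all these events. This $S$ satisfies $|S\cap[i]|\le\mu([i])/2$ for all $i\le c$.

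The load of player $i$ in $\mathcal H_j$ is at most $1-\mu_i$. Hence $\mathcal H_j$, $Q=N\setminus S$ and $c$ satisfy all three conditions of Lemma 3.4. So $N\setminus S$ contains $j$ disjoint sets at least as heavy as the lightest pattern of $\mathcal H_j$. They all beat $S$, contradicting $r(S)\le j$. This proves the claim.

For a used pattern $M$, the value $V_M$ is at most the sum of $\Delta_j$ over those $j$ with $M\in\mathcal H_j\cup\mathcal B_j$. The mass of $\mathcal H_j\cup\mathcal B_j$ is at most $\varphi(m)$, and also at most $\varphi(j)+O(\log(j+2))$. By Lemma 3.2,
$$y(N)\le\sum_j\Delta_j\Big(\min\{j,m\}+O(\log^2(j+2))\Big).$$
The subsidy is thus $O(\sum_j\Delta_j\log^2(j+2))$. Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality with weights $\Delta_j/p_1$ completes the proof. ∎

**Theorem 5.2 (Deviators who expect no reaction).** *Every $k$-WVG $G$ with additive tie-breaking satisfies $\mathrm{CoS}_\delta(G)=O(\sqrt{p_1P})$.*

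*Proof.* Take $s=\lceil\sqrt{P/p_1}\rceil$ and $V_M=f_s(Z(w(M)))$, and put $\vec x=(1+1/s)\vec y$.

Let $S$ have $r_\pi(S)=j$. Call $C\in\pi$ *exceptional* if $y(C\cap S)>y(S)/s$. Fewer than $s$ coalitions are exceptional. Let $D$ be the heaviest set $C\cap S$ with $C$ not exceptional, or the empty set if there is none. Every non-exceptional $C$ with $w(C)\ge w(S+D)$ satisfies $C\setminus S\succ S$. Thus $K(w(S+D))\le j+s$, and (10) gives
$$p_j\le y(S+D)\le(1+1/s)\,y(S)=x(S).$$
So $(\pi,\vec x)$ is $\delta$-stable.

As in the previous proof, $y(N)\le\sum_j\Delta_j\min\{\varphi(j+s)+1,\varphi(m)\}$. We have $\log^2(j+s+2)=O(\sqrt{j+s})=O(s+j/s)$. Hence $y(N)$ exceeds the prizes won by $O(sp_1+P/s)=O(\sqrt{p_1P})$. Passing from $\vec y$ to $\vec x$ adds $y(N)/s=O(P/s)$. ∎

**Lower bounds:** Theorem 5.2 is tight even when all players have the same weight.

**Theorem 5.3.** *For all sufficiently large $k$, the game $G$ with $k$ unit prizes and $n=k^3$ players of equal weight has $\mathrm{CoS}_\delta(G)\ge\lfloor\sqrt{k/80}\rfloor$, under any tie-breaking.*

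*Proof.* Let $s=\lfloor\sqrt{k/80}\rfloor$, and suppose that a $\delta$-stable subsidised outcome has subsidy at most $s$. Then $x(N)\le k+s$. There are at least $k$ coalitions, since otherwise every player could win alone and $x(N)\ge n$.

Let $q$ be the size of the $k$-th coalition. Every set $S$ of $q+1$ players has $r_\pi(S)\le k$, so averaging gives $x(N)\ge n/(q+1)$. It follows that $q=\Omega(k^2)$ and $n\le(k+s)(q+1)\le(k+2s)q$. Consequently, at most $4s$ losing coalitions have size at least $q/2$. Also, at least $k/2$ winning coalitions have size at most $(1+4s/k)q$. Call these *lean*.

Put $\xi=1/(20s)\ge4s/k$ and $d=\lfloor(1-\xi)q/(5s)\rfloor$. Choose any $5s$ lean coalitions, and let $S$ consist of the $d$ lowest-paid members of each. Then $|S|\ge(1-\xi)q-5s>q/2$. Each chosen coalition retains at most
$$(1+\xi)q-d\le(1-2.8\xi)q+1<|S|$$
members. So at most $k-5s+4s<k$ residual coalitions beat $S$, and stability requires $x(S)\ge1$.

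The chosen coalitions therefore receive at least $q/d\ge5s(1+\xi)$ in total. As the choice was arbitrary, lean coalitions receive at least $1+\xi$ on average. The subsidy is then at least $\xi k/2\ge2s$, a contradiction. ∎

The bound of Theorem 5.1 cannot be reduced to $O(p_1)$. To show this we use Theorem 1 of the preprint [17], on which none of our upper bounds depends. It states that, for every sufficiently large $n$, there is a bin packing instance with $n$ rational sizes in $(1/4,1/2)$ whose configuration linear program (without repeated items) has value $n/3$, and whose optimum is $n/3+g$ with $g=(1/4+o(1))\sqrt{\log n/\log\log n}$.

**Proposition 5.4.** *For infinitely many $k$ there is a game with $k$ unit prizes in which, under any tie-breaking, every SCD-stable $\vec x\ge0$ has $x(N)\ge k+\Omega(\sqrt{\log k/\log\log k})$.*

*Proof.* Take such an instance, with sizes $a_i$. A bin holds at most three items, so an optimal fractional solution consists of triples that fit in a bin and covers each item exactly once. Let $\nu$ be the largest number of disjoint fitting triples. Any two items fit, so $n/3+g\le\nu+(n-3\nu+1)/2$. That is, $\nu\le n/3-2g+1$.

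Set $w_i=2-a_i$. A set has weight at least $5$ exactly when it is a fitting triple or has at least four members. Let $k$ be the largest number of disjoint such sets. Then
$$\lfloor n/4\rfloor\le k\le(n+\nu)/4\le n/3-(2g-1)/4.$$
Every fitting triple $S$ has $r(S)\le k$, so $x(S)\ge1$. Summing over the fractional solution gives $x(N)\ge n/3$. ∎

## 6 Limits of Stabilisation

For SCDs and MCDs, a payoff vector that is stable under prizes $\vec p\,'\ge\vec p$ is also stable under $\vec p$. A lower bound on $x(N)$ therefore applies both to subsidies and to raised prizes.

The assumption that $p_1/P$ is small cannot be dropped. With one unit prize and $2m+1$ equal weights, every $m+1$ players must receive at least $1$, so $x(N)\ge2-1/(m+1)$; see [2]. We now show that the other restrictions are also needed.

**Proposition 6.1 (Further prizes).** *For every vector of $k$ prizes there is a game with $2k+1$ players whose SCD-core is empty under any tie-breaking.*

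*Proof.* Let $n=2k+1$, $w_n=w_{n-1}=1$, and $w_i=w(N\setminus[i])-1$ for $i\le n-2$. If $i\le k<j$, then every set that is disjoint from $\{i,j\}$ and beats it must meet $[i-1]$. So $r(\{i,j\})\le i$.

For each $j>k$, pair the players of $[k]$ with the $k$ players outside $[k]\cup\{j\}$. In a stable outcome these pairs receive all of $P$, so $x_j=0$. But $N\setminus[k]$ beats $\{k\}$, so $r(N\setminus[k])\le k$ and this set deviates. ∎

**Proposition 6.2 (Arbitrary tie-breaking).** *For every $k$ divisible by $4$ there is a game with $k$ unit prizes in which every SCD-stable $\vec x\ge0$ has $x(N)\ge9k/8$.*

*Proof.* Let $k=4m$, and divide $9m$ players of equal weight into $3m$ triples. Call a pair *internal* if it lies within one triple, and let internal pairs beat all other pairs. Consider disjoint sets that are internal pairs or have at least three members. If $t\le3m$ of them are pairs, there are at most $t+(9m-2t)/3\le k$ sets. Hence every internal pair has $r(S)\le k$ and must receive at least $1$. Each triple then receives at least $3/2$. ∎

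**Proposition 6.3 (Collusion).** *For every $k$ divisible by $10$ there is a game with $k$ unit prizes in which, under any tie-breaking, every MCD-stable $\vec x\ge0$ has $x(N)\ge31k/30$.*

*Proof.* Let $k=5m$. Take $4m$ heavy players of weight $5$ and $8m$ light players of weight $2$. Give heavy players a score of $3/4$ and light players a score of $1/4$. The total score is $k$, and every set of weight at least $7$ scores at least $1$. Every such set therefore has $r(S)\le k$ and must receive at least $1$.

Suppose that $6m$ light players each receive less than $1/3$. They can form $2m$ triples of weight $6$. The other $6m$ players can form at most $3m$ coalitions of weight at least $6$, so the triples form an MCD.

Hence some $2m$ light players each receive at least $1/3$. The other players split into $4m$ heavy–light pairs and $m/2$ light quadruples. Thus $x(N)\ge2m/3+4m+m/2=31k/30$. ∎

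The same bound holds for the two stronger stability concepts of [13], since each implies MCD-stability.

## 7 Related Work

**Games with ranked prizes:** Lee et al. [13] introduced $k$-WVGs. They characterised the core for three players with two prizes, and for equal prizes. Their SCD-core is the $\alpha$-core of Aumann and Peleg [1]. Theorems 4.5 and 5.2 address their questions on prize design and on non-pessimistic deviators.

**Cost of stability:** Bachrach et al. [2] introduced this measure and studied it in classical weighted voting games, also with coalition structures in the sense of [7]. Faigle and Kern [8] studied approximate cores of bin packing games. In these models, the value of a coalition is fixed in advance. In a $k$-WVG, the thresholds depend on the partition, and a deviator can lower them by taking members from other coalitions.

**Approximate cores of large games:** Shubik and Wooders [16] and Kovalenkov and Wooders [12] obtain approximate cores under replication, or under bounds on the number of approximate player types and the size of effective groups. We make no such assumptions on the players. The idea of gaining an exact equilibrium or stability property by slightly changing the supply appears in Budish [3] and in Nguyen and Vohra [14]. Their changes depend on the participants' preferences, whereas the prizes in Theorem 4.5 do not depend on the participants.

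**Rounding:** Lemmas 3.3 and 3.4 build on [4, 5, 11]. For bin packing, Hoberg and Rothvoss [10] bounded the additive gap of the configuration linear program by a single logarithm. That gap is now known to be unbounded [6, 15, 17], which underlies Proposition 5.4.

## 8 Conclusions

With additive tie-breaking, stability against a single deviating coalition costs a fraction of the budget that vanishes with $p_1/P$. For pessimistic deviators, this cost can be paid entirely through the prizes, before the players are known. For deviators who expect no reaction, the worst-case subsidy has order exactly $\sqrt{p_1P}$.

Our results are existential. The proofs use a fixed point, the constants in Section 4 are large, and the stable outcomes may leave some prizes unclaimed. It remains open whether these outcomes can be computed in polynomial time, and what the best rate in Theorem 4.5 is. There is also a gap between Theorem 5.1 and Proposition 5.4.
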